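# Alternating Mahalanobis Distance Minimization for Overcomplete CP Decomposition: Quadratic Convergence and Rates Independent of Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating least squares (ALS) for the CP decomposition generally converges linearly, and arbitrarily slowly when the factors are nearly collinear. Singh and Solomonik obtained superlinear convergence by minimizing a Mahalanobis distance instead, provided that the rank $R$ is at most every mode length. We go beyond this restriction in two ways. First, we give an alternating method that converges locally quadratically to every decomposition satisfying Kruskal's condition. For generic factors with mode length $s$, it does so up to rank $2s-1-\sqrt{s-1}$ at order 3 and $(s-1)^2$ at order 4, at the asymptotic cost per sweep of ALS. Second, we show that rescaling the columns in the Singh–Solomonik metric removes ill-conditioning from overcomplete decompositions. Suppose that the ratio of $R$ to the smallest Kruskal rank stays a fixed amount below $4/3$ at order 3, $3/2$ at order 4, or $2$ at higher orders. In the rescaled metric, the condition number, convergence rate, radius of convergence and noise amplification then have bounds independent of the factors, the dimensions and the rank. All three thresholds are sharp for this choice of metric.

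## 1. Introduction

The CP decomposition writes a tensor as a sum of $R$ rank-one terms [1]. At order 3,
$$
\mathcal X=[\![A,B,C]\!]=\sum_{r=1}^R a_r\circ b_r\circ c_r .
$$
Unlike a matrix factorization, it can be unique even when $R$ exceeds the mode lengths [2, 3, 4]. Such decompositions are called *overcomplete*.

The standard iterative method, ALS, converges locally at a linear rate [5]. This rate deteriorates when factors become collinear, which is one source of the slow phases known as swamps [6]. Explicit rates are known for orthogonal and incoherent factors [7]. Newton and Gauss–Newton methods converge faster, but they solve a system coupling all the factors, either directly or by an inner iteration that is itself sensitive to conditioning [8, 9, 10]. For exact input there are also algebraic algorithms, for generic ranks up to $4s/3$ [11] and $(2-\epsilon)s$ [12], and under Kruskal's condition [13].

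Singh and Solomonik [14] introduced alternating Mahalanobis distance minimization (AMDM). It has the asymptotic cost of ALS, and they proved that it converges superlinearly when every factor has full column rank. They also defined the method for larger ranks, where they observed linear convergence. This leaves two questions about overcomplete decompositions:

1. Can an alternating method of this cost still converge superlinearly?
2. Can a change of metric still remove the effect of collinearity?

We answer both in the affirmative over explicit ranges of rank. All our convergence results are local.

### 1.1 Motivation: Ranks Beyond the Mode Lengths

ALS, AMDM and the hybrids of [14] all use a Kronecker-structured metric. Their update of the column $a_r$ contracts the last two modes of $\mathcal X$ with a matrix $F_r$ built from the current factors.

An error $\delta$ in another component's vector $b_q$ changes the result by $(\delta^TF_rc_q)\,a_q$. If no two columns of $A$ are parallel, the direction of the new column is insensitive to these errors only when $F_rc_q=0$ for all $q\ne r$. Since $F_rc_r\neq0$, this forces $C$ to have full column rank. The same holds for $B$.

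Second-order accuracy in each update therefore needs a different kind of metric, which we construct in Section 3. Within Kronecker metrics, we instead seek a linear rate that does not depend on the tensor.

### 1.2 Convergence Results

The metric of Section 3 is assembled from $R$ slices of the residual. It ignores first-order errors in the other two factors, and minimizing it takes only small independent linear solves. Theorem 4.4 and Corollary 4.5 prove quadratic convergence. For mode length $s$, the ranks at which superlinear convergence is proved at the cost of ALS are as follows.

| Decomposition | AMDM [14] | Algorithm 1 |
|---|---|---|
| Order 3, any factors of maximal Kruskal rank | $R\le s$ | $R\le(3s-2)/2$ |
| Order 3, generic factors | $R\le s$ | $R\le 2s-1-\sqrt{s-1}$ |
| Order 4, generic factors | $R\le s$ | $R\le (s-1)^2$ |

At order 3, if a single factor has full column rank, the method converges quadratically whenever the condition number is finite.

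Slices that annihilate many components go back to Kruskal's proof [2]. Our generic range is essentially the uniqueness range of Domanov and De Lathauwer [4]. The case of one full-rank factor is related to the search for rank-one elements of a subspace, as in [15].

### 1.3 Conditioning Results

For a factor $A$ of full row rank, AMDM uses the ground metric $AA^T$. We replace it by $ADA^T$, with a diagonal $D$ chosen so that no column has a small leverage score. This is an approximate form of the radial isotropic position of Tyler [16] and Forster [17]; see [18] for its computation. Changes of basis have also been used heuristically against collinearity in CP [19].

Theorem 5.5 shows that this rescaling makes the decomposition uniformly well conditioned, however close its columns are to being dependent. It applies when the ratio of $R$ to each Kruskal rank is less than $1+\beta$, for a fixed $\beta<\beta_N$, where $N$ is the order and
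$$
\beta_3=\tfrac13,\qquad \beta_4=\tfrac12,\qquad \beta_N=1\quad(N\ge5). \tag{1.1}
$$
At order 3 the condition number in the new metric is at most $((1+\beta)(1-3\beta))^{-1/2}$. Section 6 shows that the thresholds are sharp for these metrics, and that the rescaling is needed already at $R=s+1$.

## 2. Background

### 2.1 Notation and Definitions

Tensors are real, of order $N\ge3$ and size $I_1\times\cdots\times I_N$. Factor matrices $A^{(n)}$ have $R\ge2$ nonzero columns. We write $\circ$, $\odot$ and $\ast$ for the outer, Khatri–Rao and Hadamard products, and $X_{(n)}$ for a matricization. The matrix $A_S$ consists of the columns indexed by $S$, and $A^\dagger$ is the pseudoinverse. Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. *Generic* means outside a proper algebraic subset.

The *Kruskal rank* $k_n$ is the largest $k$ such that every $k$ columns of $A^{(n)}$ are independent. *Kruskal's condition* is
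$$
k_1+\cdots+k_N\ge 2R+N-1. \tag{2.1}
$$

We identify a decomposition with its tuple $\mathbf t=(t_1,\dots,t_R)$ of rank-one terms, and put
$$
d(\mathbf t,\mathbf t')^2=\sum_r\|t_r-t_r'\|^2,\qquad \lambda(\mathbf t)=\min_r\|t_r\|.
$$
The *mode-$n$ space* of a term consists of the tensors obtained by replacing its $n$th vector by an arbitrary vector. The sum of these $N$ spaces is its *tangent space*.

A *tangent tuple* $\tau$ has one tangent vector $\tau_r$ at each term, and $\|\tau\|^2=\sum_r\|\tau_r\|^2$. The Terracini map is $J\tau=\sum_r\tau_r$. The *condition number* [20] is the supremum of $\|\tau\|/\|J\tau\|$. We call $\mathbf t$ *$\kappa$-regular* if
$$
\kappa^{-1}\|\tau\|\le\|J\tau\|\le\kappa\|\tau\|\qquad\text{for all tangent tuples }\tau .
$$

### 2.2 Alternating Mahalanobis Distance Minimization

Positive definite matrices $M^{(n)}$ define the norm
$$
\|\mathcal E\|_M=\big\|\mathcal E\times_1(M^{(1)})^{-1/2}\cdots\times_N(M^{(N)})^{-1/2}\big\| .
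$$
Minimizing the residual in this norm over $A^{(n)}$ gives the system [14]
$$
A^{(n)}\Big(\mathop{\ast}_{l\ne n}A^{(l)T}(M^{(l)})^{-1}A^{(l)}\Big)=X_{(n)}\bigodot_{l\ne n}(M^{(l)})^{-1}A^{(l)}. \tag{2.2}
$$
For a fixed metric, this is ALS in *whitened* coordinates, in which mode $n$ has been multiplied by $(M^{(n)})^{-1/2}$. We write $d_M$ and $\lambda_M$ for the corresponding versions of $d$ and $\lambda$. AMDM takes $M^{(n)}=A^{(n)}A^{(n)T}+I-A^{(n)}A^{(n)\dagger}$.

## 3. Basic Description of the New Algorithm

We describe the method at order 3. Fix an integer $1\le m<R$ and a vector $g\in\mathbb R^{I_3}$. The *windows* are the $R$ cyclic intervals
$$
S_j=\{j,j+1,\dots,j+m-1\}\pmod R .
$$
Given the current factors $(A,B,C)$, let $P_j$ and $Q_j$ be the orthogonal projectors onto the complements of the column spaces of $A_{S_j}$ and $B_{S_j}$. Let $w_j$ be the projection of $g$ onto the orthogonal complement of $\{c_q:q\notin S_j\}$. Put $\gamma_{jr}=w_j^Tc_r$, which vanishes for $r\notin S_j$.

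For a tensor $\mathcal E$, let $Y_j$ be the matrix obtained by contracting its third mode with $w_j$. Choose coefficients $\xi_q$ to minimize
$$
\Big\|P_j\Big(Y_j-\sum_{q\notin S_j}\xi_q\,a_qb_q^T\Big)Q_j\Big\|, \tag{3.1}
$$
and set
$$
L_j(\mathcal E)=P_j\Big(Y_j-\sum_{q\notin S_j}\xi_q\,a_qb_q^T\Big)B_{S_j}^{\dagger T}. \tag{3.2}
$$
Errors in $C$ let components outside the window leak into the slice. Problem (3.1) estimates this leakage, and (3.2) subtracts it.

When (3.1) has a unique solution, $L_j$ is linear. Thus $\sum_j\|L_j(\mathcal E)\|^2$ is a squared Mahalanobis distance with a positive semidefinite ground metric. We update $A$ by the increment $\Delta$ of least norm that minimizes
$$
\sum_j\big\|L_j(\mathcal X-[\![A+\Delta,B,C]\!])\big\|^2 .
$$
By Lemma 4.1 below, this problem separates by columns. If $z_{jr}$ is the column of $L_j(\mathcal X)$ indexed by $r\in S_j$, its solution is
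$$
a_r\leftarrow a_r+H_r^\dagger\sum_{j:\,r\in S_j}\gamma_{jr}z_{jr},
\qquad H_r=\sum_{j:\,r\in S_j}\gamma_{jr}^2P_j. \tag{3.3}
$$

> **Algorithm 1: Windowed AMDM**
>
> **Input:** tensor $\mathcal X$, initial factors $A,B,C$, window length $m$.
>
> Draw a standard Gaussian vector $g$. Then repeat:
>
> 1. Update $A$ by (3.3).
> 2. Update $B$ by (3.3), with the first two modes exchanged.
> 3. Update $C$ by ordinary least squares.

**Definition 3.1.** The factors satisfy the *window condition* $(W_m)$ if

1. $k_1,k_2\ge m+1$ and $k_3\ge R-m+1$;
2. for each $j$, the matrices $(P_ja_q)(Q_jb_q)^T$ with $q\notin S_j$ are linearly independent.

The vector $g$ is *admissible* if $\gamma_{jr}\ne0$ whenever $r\in S_j$.

The window condition makes the solution of (3.1) unique. It also makes almost every $g$ admissible, because no $c_r$ with $r\in S_j$ lies in the span of the $R-m$ columns outside $S_j$. Both properties persist under small perturbations and nonzero column scalings.

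### 3.1 Cost Analysis

An exact tensor can first be compressed to the column spaces of its matricizations, at a one-time cost of $O(R\prod_nI_n)$. When the condition number is finite, these are the column spaces of the factors. We may therefore count operations with all $I_n\le R$.

The normal matrix of (3.1) is a Hadamard product of two Gram matrices. Each window, and each solve in (3.3), then takes $O(R^3)$ operations, so a sweep costs $O(R^4)$. For an $s\times s\times s$ tensor the window condition implies $R<2s$. The cost is thus $O(s^3R)$, as for ALS.

If $m=1$, the rank may be much larger than $I_1$ and $I_2$, and another implementation is cheaper. Here $z_{rr}$ is the optimal $x$ in
$$
\min_{\xi\in\mathbb R^R,\;x\perp a_r,\;y\perp b_r}\Big\|Y_r-\sum_{q=1}^R\xi_qa_qb_q^T-xb_r^T-a_ry^T\Big\|,
$$
since eliminating $x$, $y$ and $\xi_r$ gives (3.1). We instead eliminate $\xi$, using one QR factorization of $B\odot A$ for all $r$. The remaining normal equations for $(x,y)$ can be formed and solved in $O((I_1+I_2)^2R)$ operations. All the $w_r$ come from a single inverse of $C$.

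A sweep then costs $O((I_1+I_2)^2R^2)$. As $I_3=R$ in this case, this matches ALS when $I_1$ and $I_2$ are comparable.

## 4. Convergence Rate for Exact Decomposition

We first show that the metric detects changes of direction in $A$ and ignores first-order changes in $B$ and $C$.

**Lemma 4.1.** *Assume $(W_m)$ and let $g$ be admissible. For all $B'$, $C'$ and $\Delta$,*
$$
L_j([\![A,B',C]\!])=L_j([\![A,B,C']\!])=0,
$$
$$
L_j([\![\Delta,B,C]\!])=P_j\Delta_{S_j}\operatorname{diag}(\gamma_{jr})_{r\in S_j}.
$$
*Moreover, $\ker H_r=\operatorname{span}(a_r)$, the matrix $B\odot A$ has full column rank, and the condition number is finite.*

*Proof.* For $[\![A,B',C]\!]$ the slice is $\sum_{r\in S_j}\gamma_{jr}a_rb_r'^T$. It is annihilated by $P_j$, so $\xi=0$ and $L_j$ vanishes.

For $[\![A,B,C']\!]$ the slice is $\sum_q(w_j^Tc_q')a_qb_q^T$. The unique solution of (3.1) is $\xi_q=w_j^Tc'_q$, and the remaining terms are annihilated by $P_j$.

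For $[\![\Delta,B,C]\!]$ the slice is $\Delta_{S_j}\operatorname{diag}(\gamma_{jr})B_{S_j}^T$. It is annihilated on the right by $Q_j$, so $\xi=0$ and the formula follows.

The kernel of $H_r$ is the intersection of the column spaces of $A_{S_j}$ over the windows containing $r$. Let $x$ lie in it. Two consecutive windows together index $m+1$ independent columns, so the expansions of $x$ in these two windows coincide. Hence $x$ has one common expansion, supported on the intersection of all windows containing $r$. Since $m<R$, that intersection is $\{r\}$.

If $\sum_q\xi_qa_qb_q^T=0$, multiplication by $P_j$ and $Q_j$ gives $\xi_q=0$ for $q\notin S_j$. Every index lies outside some window, so $B\odot A$ has full column rank.

Finally, suppose that a tangent tuple sums to zero. Applying the $L_j$ shows that its increment in each $a_r$ is parallel to $a_r$. By symmetry the same holds for $b_r$. Thus $\tau_r=a_r\circ b_r\circ c_r'$ for some vectors $c'_r$. These vanish because $B\odot A$ has full column rank. ∎

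**Lemma 4.2.** *Let $\mathcal X=[\![A_*,B_*,C_*]\!]$, where the factors satisfy $(W_m)$ and $g$ is admissible for them. If the current factors are within a sufficiently small distance $\epsilon$ of these, one sweep returns*
$$
A_*D_1+O(\epsilon^2),\qquad B_*D_2+O(\epsilon^2),\qquad C_*(D_1D_2)^{-1}+O(\epsilon^2),
$$
*with diagonal $D_1,D_2=I+O(\epsilon)$. The constants are locally uniform in $(A_*,B_*,C_*)$.*

*Proof.* Near the solution, every matrix that is inverted or pseudoinverted has constant rank. For $H_r$ this follows from Lemma 4.1. The increment in (3.3) is therefore a uniformly bounded linear function of the residual $\mathcal X-[\![A,B,C]\!]$. That residual equals
$$
[\![A_*-A,B,C]\!]+[\![A,B_*-B,C]\!]+[\![A,B,C_*-C]\!]+O(\epsilon^2).
$$
By Lemma 4.1 the second and third terms contribute nothing. The new column is
$$
a_r+H_r^\dagger H_r(a_{*r}-a_r)+O(\epsilon^2).
$$
The matrix $H_r^\dagger H_r$ is the orthogonal projector onto $a_r^\perp$. With $\theta_r=a_r^T(a_{*r}-a_r)/\|a_r\|^2=O(\epsilon)$, the new column is therefore
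$$
a_{*r}-\theta_ra_r+O(\epsilon^2)=(1-\theta_r)a_{*r}+O(\epsilon^2).
$$

The iterate is still within $O(\epsilon)$ of the solution, so the same argument applies to $B$. The least squares solution for $C$ is locally Lipschitz in $(A,B)$, because $B_*\odot A_*$ has full column rank. At $(A_*D_1,B_*D_2)$ it equals $C_*(D_1D_2)^{-1}$. ∎

It remains to identify decompositions that satisfy the window condition.

**Lemma 4.3.** *The condition $(W_m)$ holds in each of the following cases.*

*(a) Kruskal's condition holds and $m=R-k_3+1$.*

*(b) $C$ has full column rank, the condition number is finite, and $m=1$.*

*(c) The factors are generic, $I_3\ge2$, $m=\max(1,R-I_3+1)<\min(I_1,I_2)$, and*
$$
(I_1-m)(I_2-m)\ge R-m .
$$

*Proof.* (a) Kruskal's condition reads $k_1+k_2\ge R+m+1$. Since $k_1,k_2\le R$, both are at least $m+1$, and $m<R$.

Fix $j$ and $q\notin S_j$. Split the $R-m-1$ indices outside $S_j\cup\{q\}$ into sets $U$ and $V$ with $|U|\le k_1-m-1$ and $|V|\le k_2-m-1$. There is a vector $u$ orthogonal to the columns of $A_{S_j\cup U}$ with $u^Ta_q=1$. Likewise there is $v$ orthogonal to the columns of $B_{S_j\cup V}$ with $v^Tb_q=1$. The functional $Y\mapsto u^TYv$ equals one on $(P_ja_q)(Q_jb_q)^T$ and zero on the other matrices of the family. This proves independence.

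(b) Suppose that independence fails for the window $\{r\}$. Then
$$
\sum_{q\ne r}\xi_qa_qb_q^T=xb_r^T+a_ry^T
$$
for some $x$, $y$ and $\xi\ne0$. Put $\tau_q=\xi_q\,a_q\circ b_q\circ c_r$ for $q\ne r$, and $\tau_r=-(x\circ b_r+a_r\circ y)\circ c_r$. This is a nonzero tangent tuple with zero sum, a contradiction. Independence also gives $P_ra_q\ne0$ and $Q_rb_q\ne0$ for $q\neq r$, so $k_1,k_2\ge2$.

(c) Generic factors have $k_n=\min(I_n,R)$, which gives the first requirement. Fix independent columns in one window. As $a$ and $b$ vary, the matrices $(P_ja)(Q_jb)^T$ span a space of dimension $(I_1-m)(I_2-m)$. We can therefore choose $R-m$ independent ones. So independence is witnessed by a minor that is a nonzero rational function of the factors, and it holds generically. There are finitely many windows. ∎

**Theorem 4.4.** *Let $\mathcal X=[\![A_*,B_*,C_*]\!]$ fall under any case of Lemma 4.3. For almost every $g$, Algorithm 1 started sufficiently close to these factors converges to a rescaling of them with the same rank-one terms. The distance $e_i$ from the $i$th iterate to the set of such rescalings satisfies*
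$$
e_{i+1}=O(e_i^2).
$$
*In particular, this holds for every decomposition satisfying Kruskal's condition, and for generic $s\times s\times s$ decompositions with $R\le2s-1-\sqrt{s-1}$.*

*Proof.* Apply Lemma 4.2 to the rescaling nearest to the current iterate. On a neighborhood of the solution, this gives a constant $C_0$ such that $e_{i+1}\le C_0e_i^2$ and the sweep moves the factors by at most $C_0e_i$. For a sufficiently close start, the $e_i$ at least halve and the total movement is at most $2C_0e_0$. The iterates therefore stay in the neighborhood and converge.

For equal mode lengths and $R\ge s$, case (c) asks that $2s-R-1\ge\sqrt{s-1}$. For $R<s$ it applies with $m=1$. ∎

### 4.1 Tensors of Higher Order

Grouping the modes into three sets gives an order-3 tensor with the same rank-one terms. Its factors are Khatri–Rao products of the original ones.

**Corollary 4.5.** *For a suitable grouping, Algorithm 1 converges locally quadratically to the terms of*

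*(a) every order-$N$ decomposition satisfying (2.1);*

*(b) a generic order-$N$ decomposition with mode length $s$ and $R\le(1-1/s)^2s^{\lfloor N/2\rfloor}$.*

*Proof.* (a) We follow the reduction in [3]. For $N\ge4$, merge the two modes with the smallest Kruskal ranks $k$ and $k'$. The splitting argument of Lemma 4.3(a) shows that the merged factor has Kruskal rank at least $\min(R,k+k'-1)$.

If $k+k'-1\le R$, then (2.1) is preserved. Otherwise the merged factor has Kruskal rank $R$, and two other modes have Kruskal ranks summing to at least $R+2$. So (2.1) holds again. Repeat until three modes remain.

(b) Put $\lfloor N/2\rfloor$ modes in the third group and split the rest evenly, obtaining lengths $I_1,I_2,I_3$. Rank-one tensors span each merged space, so the proof of Lemma 4.3(c) applies to generic Khatri–Rao factors. Its hypotheses hold with $m=1$, because $R\le I_3$ and $R\le(I_1-1)(I_2-1)$. ∎

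In case (b), Section 3.1 bounds a sweep by $O(s^NR)$ when $\lceil N/2\rceil$ is even, which includes $N=4$, and by $O(s^{N+1}R)$ otherwise.

## 5. Approximate Decomposition with a Calibrated Metric

The constants in Theorem 4.4 depend on the factors. We now return to the Kronecker update (2.2) and obtain constants that do not. The input may contain arbitrary noise.

### 5.1 Calibrating the Ground Metric

Let $\bar A^{(n)}$ be $(M^{(n)})^{-1/2}A^{(n)}$ with its columns normalized. Call the metric *$\beta$-balanced* if
$$
\|\bar A^{(n)}\|_2^2\le1+\beta\qquad\text{for every }n .
$$
Taking traces shows that $1+\beta\ge R/I_n$ is necessary.

For one factor $A$ and a positive diagonal $D=\operatorname{diag}(d_r)$, define the metric and the leverage scores by
$$
M=ADA^T+I-AA^\dagger,\qquad \ell_r=d_r\,a_r^TM^{-1}a_r. \tag{5.1}
$$

> **Algorithm 2: Calibrated AMDM**
>
> **Input:** tensor $\mathcal X$, initial factors with Kruskal ranks at least $k$, and $\beta>R/k-1$.
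>
> 1. Put $p=1/(1+\beta)$ and $p'=k/R$.
> 2. For each factor, start from $D=I$. While some $\ell_r<p$, multiply $d_r$ by $\dfrac{p'(1-\ell_r)}{(1-p')\ell_r}$ and recompute (5.1).
> 3. Keeping the resulting metrics fixed, repeat the updates (2.2) for $n=1,\dots,N$.

**Lemma 5.1.** *Step 2 produces a $\beta$-balanced metric. For a factor $A$ it takes at most $\log(V/v)/(2(p'-p)^2)$ rescalings, where $V$ and $v$ are the sum and the minimum of the squared volumes of the column bases of $A$.*

*Proof.* If $k=R$, all $\ell_r=1$ and no rescaling occurs. Otherwise, work in the column space of $A$ and put
$$
\Phi(D)=\log\det(ADA^T)-p'\sum_r\log d_r .
$$
Every multiplier exceeds one, so all $d_r\ge1$. The columns with the $k$ largest $d_r$ extend to a basis. By the Cauchy–Binet formula,
$$
\det(ADA^T)\ge v\Big(\prod_rd_r\Big)^{k/R}.
$$
Thus $\Phi\ge\log v$, while $\Phi(I)=\log V$.

Multiplying $d_r$ by $x$ changes $\Phi$ by $\log(1-\ell_r+x\ell_r)-p'\log x$. For the chosen multiplier, the decrease is
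$$
p'\log\frac{p'}{\ell_r}+(1-p')\log\frac{1-p'}{1-\ell_r}\ge2(p'-p)^2,
$$
by Pinsker's inequality. This bounds the number of steps.

Finally, $\bar A\operatorname{diag}(\ell)\bar A^T=M^{-1/2}ADA^TM^{-1/2}$ is an orthogonal projector. On termination all $\ell_r\ge p$, so $\|\bar A\|_2^2\le1/p$. ∎

Near-dependence of the columns enters this bound only through a logarithm.

### 5.2 Conditioning in a Balanced Metric

In this subsection we use whitened coordinates and unit columns, and drop the bars. The Gram matrices $G^{(n)}=A^{(n)T}A^{(n)}$ have unit diagonal and satisfy $G^{(n)}\preceq(1+\beta)I$.

**Lemma 5.2.** *If symmetric matrices $G,G'\preceq(1+\beta)I$ have all diagonal entries at least $h$, then*
$$
G\ast G'\succeq(1+\beta)(2h-1-\beta)I .
$$
*In a $\beta$-balanced metric, $|G^{(n)}_{rq}|\le\beta$ for $r\ne q$. Every Khatri–Rao product of two or more factors has a Gram matrix with eigenvalues in $[1-\beta^2,\,1+\beta]$.*

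*Proof.* By the Schur product theorem,
$$
((1+\beta)I-G)\ast((1+\beta)I-G')\succeq0.
$$
Expanding gives the first claim. The entrywise bound follows from the $2\times2$ principal submatrices of $G^{(n)}$.

Taking $h=1$ gives the lower eigenvalue bound for two factors. Hadamard multiplication by a positive semidefinite matrix with unit diagonal preserves the semidefinite order and fixes $I$. This gives the upper bound and extends both bounds to more factors. ∎

**Lemma 5.3.** *If $\beta<\beta_N$, every decomposition is $\kappa$-regular in any metric that is $\beta$-balanced for it, where $\kappa$ depends only on $N$ and $\beta$. Its condition number in that metric is at most*
$$
\begin{cases}
\big((1+\beta)(1-3\beta)\big)^{-1/2},&N=3,\\
O\big((1-2\beta)^{-1/2}\big),&N=4,\\
O\big(N(1-\beta)^{-3/2}\big),&N\ge5 .
\end{cases}
$$

*Proof.* A tangent tuple is described by weight increments $\omega_r$ and vector increments $\delta_r^{(n)}\perp a_r^{(n)}$. Let $\Delta_n$ have columns $\delta_r^{(n)}$. Then
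$$
\|\tau\|^2=\|\omega\|^2+\sum_n\|\Delta_n\|^2,\qquad
\mathcal Z:=J\tau=\mathcal Z_0+\sum_n\mathcal Z_n,
$$
where $\mathcal Z_0=\sum_r\omega_r\,a_r^{(1)}\circ\cdots\circ a_r^{(N)}$, and $\mathcal Z_n$ is the CP tensor with $A^{(n)}$ replaced by $\Delta_n$. Lemma 5.2 gives the upper bound $\|\mathcal Z\|\le\sqrt{2(N+1)}\,\|\tau\|$. We prove the lower bound in three cases.

*Order 3.* Absorb $\omega_ra_r^{(1)}$ into $\delta_r^{(1)}$. Then $\|\tau\|^2=\sum_n\|\Delta_n\|^2$, and the increments in modes 2 and 3 remain perpendicular. Lemma 5.2 gives $\|\mathcal Z_n\|^2\ge(1-\beta^2)\|\Delta_n\|^2$. Also,
$$
\langle\mathcal Z_1,\mathcal Z_2\rangle=\sum_{r,q}\langle\delta_r^{(1)},a_q^{(1)}\rangle\,\langle a_r^{(2)},\delta_q^{(2)}\rangle\,G^{(3)}_{rq}.
$$
The terms with $r=q$ vanish, and the same is true for the other pairs of modes. By Cauchy–Schwarz, for $n\neq l$,
$$
|\langle\mathcal Z_n,\mathcal Z_l\rangle|
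\le\beta\,\|A^{(n)T}\Delta_n\|\,\|A^{(l)T}\Delta_l\|
\le\beta(1+\beta)\|\Delta_n\|\|\Delta_l\|. \tag{5.2}
$$
Therefore
$$
\|\mathcal Z\|^2\ge\big(1-\beta^2-2\beta(1+\beta)\big)\|\tau\|^2=(1+\beta)(1-3\beta)\|\tau\|^2 .
$$

*Order 4.* Write $a_r,b_r$ for the vectors in the first two modes. Merge the last two modes and contract them with the dual basis of the columns of their Khatri–Rao product. This gives matrices
$$
Y_r=\delta_r^{(1)}b_r^T+a_r\delta_r^{(2)T}+\sum_q\xi_{qr}a_qb_q^T,
\qquad \sum_r\|Y_r\|^2\le\frac{\|\mathcal Z\|^2}{1-\beta^2},
$$
for some scalars $\xi_{qr}$.

Fix $r$, and let $P$ and $Q$ project onto $a_r^\perp$ and $b_r^\perp$. The Gram matrices of $(Pa_q)_{q\ne r}$ and $(Qb_q)_{q\ne r}$ are at most $(1+\beta)I$, and their diagonal entries are at least $1-\beta^2$. Lemma 5.2 with $h=1-\beta^2$ gives
$$
\|Y_r\|^2\ge\|PY_rQ\|^2\ge(1+\beta)^2(1-2\beta)\sum_{q\ne r}\xi_{qr}^2 .
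$$
Since $\delta_r^{(1)}=P\big(Y_r-\sum_{q\ne r}\xi_{qr}a_qb_q^T\big)b_r$, it follows that
$$
\|\delta_r^{(1)}\|\le\big(1+(1-2\beta)^{-1/2}\big)\|Y_r\| .
$$
Thus $\|\Delta_1\|=O((1-2\beta)^{-1/2})\|\mathcal Z\|$. By symmetry this holds for every $\Delta_n$.

*Order at least 5.* Split the modes other than $n$ into two groups of at least two modes each. Let $u_r$ and $v_r$ be the dual bases of the two Khatri–Rao products. Contracting $\mathcal Z$ with $u_r\otimes v_r$ gives $\delta_r^{(n)}$ plus a multiple of $a_r^{(n)}$. By Lemma 5.2, the matrix with columns $u_r\otimes v_r$ has spectral norm at most $(1-\beta^2)^{-1}$. Hence $\|\Delta_n\|\le\|\mathcal Z\|/(1-\beta^2)$.

In the last two cases, the weight increments are bounded by
$$
\sqrt{1-\beta^2}\,\|\omega\|\le\|\mathcal Z_0\|\le\|\mathcal Z\|+\sqrt2\sum_n\|\Delta_n\| .
$$
This gives the stated bounds. ∎

### 5.3 Convergence Independent of the Factors

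The next lemma is a version of the local convergence of ALS [5] whose constants do not involve the dimensions or the rank. Its last step is the usual argument for subspace correction methods [21].

**Lemma 5.4.** *For every $N$ and $\kappa\ge1$ there are $c,C>0$ and $\rho<1$ with the following property. Let $\mathcal X=\sum_rt_r^*+\mathcal E$. Suppose that $\mathbf t^0$ or $\mathbf t^*$ is $\kappa$-regular, and that*
$$
d(\mathbf t^0,\mathbf t^*)+\|\mathcal E\|\le c\,\lambda(\mathbf t^0).
$$
*Then ALS started at $\mathbf t^0$ is well defined, and after $i$ sweeps*
$$
d(\mathbf t^i,\mathbf t^*)\le C\big(\rho^i\,d(\mathbf t^0,\mathbf t^*)+\|\mathcal E\|\big).
$$

*Proof.* Scale so that $\lambda(\mathbf t^0)=1$, and put $\eta=\|\mathcal E\|$. Constants hidden in $O(\cdot)$ depend only on $N$.

*Nearby terms.* Let $t,t'$ be rank-one tensors of norm at least $1/2$. Let $\Pi_{t,n}$ and $\Pi_t$ be the orthogonal projectors onto the mode-$n$ space and the tangent space of $t$. Projecting $t'-t$ away from the $n$th vector of $t$ shows that the sine of the angle between the $n$th vectors is at most $\|t-t'\|/\|t'\|$.

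The projectors are sums of Kronecker products of identities and projectors onto these vectors. The component of $t'$ normal to the tangent space is perpendicular to $t$ in at least two modes. Consequently,
$$
\begin{gathered}
\|\Pi_{t,n}-\Pi_{t',n}\|_2+\|\Pi_t-\Pi_{t'}\|_2=O(\|t-t'\|),\\
\|(I-\Pi_t)(t'-t)\|=O(\|t-t'\|^2).
\end{gathered} \tag{5.3}
$$

Now sum over the terms of two tuples at distance $d$. By Cauchy–Schwarz, projecting a tangent tuple $\tau$ from one to the other changes it by vectors whose norms sum to $O(d)\|\tau\|$. The normal parts of the differences $t'_r-t_r$ have norms summing to $O(d^2)$.

Hence there is $c_1\le1/2$, depending only on $N$ and $\kappa$, such that every tuple in the ball $d(\cdot,\mathbf t^0)\le c_1$ is $2\kappa$-regular, and any two tuples in this ball satisfy
$$
\frac{d(\mathbf t,\mathbf t')}{4\kappa}\le\Big\|\sum_r(t_r-t_r')\Big\|\le4\kappa\,d(\mathbf t,\mathbf t'). \tag{5.4}
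$$

*The iterates stay in the ball.* Take $35\kappa^2c\le c_1$. The residual norm $f$ starts at most $5\kappa c$ and never increases. By (5.4), an iterate in the ball is within $4\kappa(f+\eta)\le24\kappa^2c$ of $\mathbf t^*$.

Regularity makes the next update unique. That update adds a tangent tuple whose sum has norm at most $f$, so it moves the terms by at most $10\kappa^2c$. The new iterate is again in the ball.

*One sweep contracts the residual.* Suppose that a sweep starts with $f\ge4\eta$. Let $\mathcal R_0$ be the initial residual, and let $\mathbf t^{[n]}$ and $\mathcal R_n$ be the iterate and residual after the $n$th update. By orthogonality in least squares,
$$
\sigma^2:=\sum_n\|\mathcal R_n-\mathcal R_{n-1}\|^2=f^2-\|\mathcal R_N\|^2 .
$$
All iterates of the sweep are within $5\kappa f$ of $\mathbf t^*$.

Split the tangent part of $t_r^*-t_r^{[N]}$ into $N$ orthogonal pieces, one in each mode space of $t_r^{[N]}$. Project the $n$th piece onto the mode-$n$ space of $t_r^{[n]}$, and sum over $r$ to obtain $\mathcal Y_n$. By (5.3) and regularity,
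$$
\mathcal R_N=\mathcal E+\sum_n\mathcal Y_n+O(\kappa^2f^2),\qquad\|\mathcal Y_n\|\le10\kappa^2f .
$$
Optimality of the $n$th update gives $\langle\mathcal R_n,\mathcal Y_n\rangle=0$. Also $\|\mathcal R_N-\mathcal R_n\|\le\sqrt N\sigma$. Taking the inner product of the expansion with $\mathcal R_N$ yields
$$
f^2-\sigma^2\le f\eta+10N^{3/2}\kappa^2\sigma f+O(\kappa^2f^3).
$$
For small $c$, the first and last terms on the right are each at most $f^2/4$. Since $\sigma\le f$, we obtain $\sigma\ge f/(22N^{3/2}\kappa^2)$.

Put $\rho^2=1-(484N^3\kappa^4)^{-1}$. If $f_0$ is the residual norm at $\mathbf t^0$, the residual norm after $i$ sweeps is at most $\max(\rho^if_0,4\eta)$. The claim follows from (5.4). ∎

**Theorem 5.5.** *Fix $N\ge3$ and $0<\beta<\beta_N$. There are $c,C>0$ and $\rho<1$, depending only on $N$ and $\beta$, such that the following holds.*

*Let the initial decomposition $\mathbf t^0$ have all Kruskal ranks at least $k>R/(1+\beta)$, and let $M$ be the metric computed by Algorithm 2. Suppose that $\mathcal X=\sum_rt_r^*+\mathcal E$ and*
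$$
d_M(\mathbf t^0,\mathbf t^*)+\|\mathcal E\|_M\le c\,\lambda_M(\mathbf t^0). \tag{5.5}
$$
*Then $\mathbf t^*$ has condition number at most $C$ in this metric, and the iterates of Algorithm 2 satisfy*
$$
d_M(\mathbf t^i,\mathbf t^*)\le C\big(\rho^i\,d_M(\mathbf t^0,\mathbf t^*)+\|\mathcal E\|_M\big).
$$
*If $\mathcal E=0$ and the true factors have full row rank and Kruskal ranks at least $k$, these hypotheses hold for all starts in a neighborhood of the true factors.*

*Proof.* Lemmas 5.1 and 5.3 show that $\mathbf t^0$ is $\kappa$-regular in whitened coordinates. Apply Lemma 5.4 there. Its proof also shows that $\mathbf t^*$ is $2\kappa$-regular.

For the last assertion, the rank conditions persist near the true factors. In the proof of Lemma 5.1, we may bound $\Phi$ from below using only index sets that are bases of the true factor. The number of rescalings is then uniformly bounded on a neighborhood.

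Since $\ell_r\ge\|a_r\|^2/\|M\|_2$, induction bounds each multiplier. Hence $D$, $M$ and $M^{-1}$ are uniformly bounded, and (5.5) holds for all sufficiently close starts. ∎

The asymptotic rate at order 3 has a simple explicit bound. Suppose that the metric is $\beta$-balanced at an exact solution. The linearization of update $n$ is
$$
\tau\mapsto\tau-J_n^\dagger J\tau, \tag{5.6}
$$
where $J_n$ is the restriction of $J$ to tuples in the mode-$n$ spaces. In the notation of Lemma 5.3, the updated $\mathcal Z_1$ is orthogonal to $\mathcal Z_1+\mathcal Z_2+\mathcal Z_3$. Lemma 5.2 and (5.2) give
$$
\|\Delta_1^{\rm new}\|\le\frac{\beta}{1-\beta}\big(\|\Delta_2\|+\|\Delta_3\|\big).
$$
The linearized sweep therefore has spectral radius at most $2\beta/(1-\beta)$. When all Kruskal ranks equal $s$, this bound can be made arbitrarily close to
$$
\frac{2(R-s)}{2s-R}.
$$
It vanishes at $R=s$, in agreement with [14], and reaches one at $R=4s/3$.

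The same metric makes Gauss–Newton uniformly efficient.

**Corollary 5.6.** *Assume (5.5) with $\mathcal E=0$, all $I_n\le R$, and $c=c(N,\beta)$ sufficiently small. After calibration, for $0<\epsilon<1/4$, a decomposition with $d_M(\mathbf t,\mathbf t^*)\le\epsilon\lambda_M(\mathbf t^0)$ can be computed in*
$$
O\Big(R\prod_nI_n\cdot\log\log\tfrac1\epsilon+R^3\log\tfrac1\epsilon\Big)
$$
*operations, with a constant depending only on $N$ and $\beta$.*

*Proof.* Work in whitened coordinates, scaled so that $\lambda(\mathbf t^0)=1$. Solve the Gauss–Newton equations for a tangent tuple to relative accuracy $\theta_i$, and add the increments to the factors. By (5.3) and regularity, the errors satisfy $d_{i+1}\le C_1d_i(d_i+\theta_i)$ for some $C_1=C_1(N,\beta)\ge1$.

Take $\theta_i=2^{-2^i}/(2C_1)$. Induction gives $d_i\le\theta_i$ and $d_{i+1}\le d_i/2$, so the iterates stay in the ball of Lemma 5.4.

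The normal matrix has condition number at most $(2\kappa)^4$. Conjugate gradients therefore needs $O(2^i)$ iterations at step $i$. Each costs $O(R^3)$ using the Gram matrices of the factors [9], and forming the right-hand side costs $O(R\prod_nI_n)$. Sum over $i\le\lceil\log_2\log_2(1/\epsilon)\rceil$. ∎

### 5.4 Generalizing to Larger Ranks

The thresholds (1.1) allow the same components to be nearly dependent in every mode. If the modes are unrelated, calibration works at much larger ranks for $N\ge5$, with no quantitative assumption on any individual factor.

**Proposition 5.7.** *Let $k\geq1$, and take any factors with Kruskal ranks greater than $k$. Calibrate them so that $\|\bar A^{(n)}\|_2^2\le R/k$. Permute the columns of each factor independently and uniformly at random. With probability at least $1-4N^2R^2/k^{N-2}$, the resulting decomposition is $\sqrt2$-regular in the calibrated metric, so Lemma 5.4 applies in that metric.*

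*Proof.* Each whitened Gram matrix satisfies $\sum_{q\ne r}G_{rq}^2\le R/k-1$. After permutation, $\mathbb E\,G_{rq}^2\le1/k$ for $r\ne q$.

Split each $\tau_r$ into $N$ orthogonal pieces, one in each mode space. Expanding $\|J\tau\|^2$ and applying Cauchy–Schwarz gives
$$
\big|\|J\tau\|^2-\|\tau\|^2\big|\le\Theta\|\tau\|^2,\qquad
\Theta^2=\sum_{r\ne q}\sum_{n,l}\prod_{i\notin\{n,l\}}\big(G_{rq}^{(i)}\big)^2 .
$$
By independence, $\mathbb E\,\Theta^2\le N^2R^2/k^{N-2}$. Markov's inequality gives $\Theta\le1/2$ with the stated probability. ∎

## 6. Examples and Sharpness

### 6.1 Kruskal's Condition

No weaker inequality on the Kruskal ranks can replace (2.1) in Section 4. Suppose that $2\le k_n\le R$ and $\sum_n(k_n-1)\le2R-2$. Take distinct reals $x_r$, nonzero weights $\omega_r$, and
$$
a_r^{(n)}=(1,x_r,\dots,x_r^{k_n-1})^T .
$$
These factors have Kruskal ranks $k_n$. Every entry of the tensor is a moment $\sum_r\omega_rx_r^i$ with $i\le2R-2$.

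The map from $(\omega,x)$ to the moments of degrees $0,\dots,2R-1$ is locally invertible, since its Jacobian is a confluent Vandermonde matrix up to column scaling. Varying only the last moment gives a curve of distinct decompositions of the same tensor. A method that leaves exact decompositions fixed cannot converge to one of them from all nearby starts.

### 6.2 The Need for Calibration

Let $R=s+1$ with $s\geq4$. In every mode, take a small perturbation of $[e_1,\dots,e_s,e_1]$ with unit columns and Kruskal rank $s$. As the perturbation vanishes, two terms coincide while $AA^T\to\operatorname{diag}(2,1,\dots,1)$.

The condition number therefore tends to infinity both in the Euclidean metric and in the metric of [14]. In a calibrated metric with $1/s<\beta<\beta_N$, it stays bounded by Lemma 5.3.

### 6.3 The Three Thresholds

The obstructions at orders 3 and 4 come from two classical defective cases: rank 4 in format $3\times3\times3$, and rank 3 in format $2\times2\times2\times2$ (see [22]).

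**Proposition 6.1.** *For each $N\ge3$ there is a sequence of decompositions with fixed mode length $s$, rank $R=(1+\beta_N)s$, and all Kruskal ranks equal to $s$, which satisfy Kruskal's condition and have the following property.*

*In any sequence of $\beta$-balanced metrics with $\beta$ tending to its least possible value $\beta_N$, their condition numbers tend to infinity. For $N=3,4$, the linearized sweep also has an eigenvalue tending to one.*

*Proof.* We use the same block of unit vectors in every mode.

- For $N=3$, take the four vectors $(\pm1,\pm1,\pm1)/\sqrt3$ whose signs have product one. Then $\sum_r\langle a_r,x\rangle^3$ is a multiple of $x_1x_2x_3$. It is preserved by $\operatorname{diag}(e^\theta,e^{-\theta},1)$, which moves the individual terms.
- For $N=4$, take three unit vectors in the plane at mutual angles $2\pi/3$. Then $\sum_r\langle a_r,x\rangle^4=\frac98\|x\|^4$ is preserved by rotations.
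- For $N\ge5$, take two copies of $1\in\mathbb R$.

In each case the Terracini map has a nonzero kernel. Let $A_\infty$ be the direct sum of four copies of the block, so that $A_\infty A_\infty^T=(1+\beta_N)I$. Choose factors $A\to A_\infty$ with unit columns and Kruskal rank $s$. The pairs $(s,R)$ are $(12,16)$, $(8,12)$ and $(4,8)$, so (2.1) holds.

We show that $\bar A\to A_\infty$, using an argument of Hamilton and Moitra [23]. Order an orthonormal eigenbasis of $M^{-1/2}$ by decreasing eigenvalue, and let $\Pi_i$ project onto its first $i$ vectors. For every $r$,
$$
\|\Pi_i\bar a_r\|^2\ge\|\Pi_ia_r\|^2 .
$$
Summed over $r$, the left side is at most $i(1+\beta)$ and the right side is $i(1+\beta_N)+o(1)$. Each difference therefore tends to zero. The coordinates of $\bar a_r$ and $a_r$ in this basis have the same signs, and their squares differ by $o(1)$. Hence $\bar a_r-a_r\to0$.

The tangent spaces depend continuously on these unit vectors and do not depend on the weights. So the condition number tends to infinity.

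For $N=3,4$ we have $\beta_N<1$, and Lemma 5.2 keeps each $J_n$ injective in the limit. The maps (5.6) thus converge. Their limiting product fixes $\ker J\ne0$, so an eigenvalue tends to one. ∎

## 7. Conclusion

Both advantages of Mahalanobis distance minimization extend to overcomplete decompositions. A metric built from slices gives quadratic convergence throughout Kruskal's range, and beyond it for generic factors. A column rescaling of the Kronecker metric gives bounds on conditioning, convergence and noise amplification that do not depend on the factors, up to the ratios $4/3$, $3/2$ and $2$.

The analysis is local and assumes exact arithmetic, and we have not tested the algorithms numerically. Proposition 6.1 concerns optimally balanced metrics. It leaves open whether other Kronecker metrics can give uniform conditioning at order 3 between the ratio $4/3$ and Kruskal's ratio $3/2$.
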